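\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\F}{\mathcal F}

\begin{document}

\title[Tracy--Widom universality for self-repelling walks and trees]
{Universality of the $\beta$ Tracy--Widom law for the height of trapped self-repelling walks and trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider closed random walks on the half line with centred, bounded, nonzero steps generating the integers, and critical Galton--Watson trees of finite variance. The $(j+1)$th visit to level $k$ costs an energy $u(k/m,j/m)$, and the total size is not fixed. The cost is continuous, increases with $j$, and confines the configuration to a macroscopic profile with a non-degenerate linear edge. We prove that as $m\to\infty$ the height has fluctuations of order $m^{1/3}$, governed by the $\beta$ Tracy--Widom law. The index $\beta$ depends only on the variance and on the slope of the edge, and every $\beta>0$ occurs. Examples include the weakly coupled Domb--Joyce model in a general trap, and strictly self-avoiding polygons on graphs made of completely joined layers. The limit is identified by means of a differential-difference system from the theory of the Selberg integral. Universality comes from a descent through scales, which does not require the occupation numbers to form a Markov chain.
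\end{abstract}

\maketitle

\setcounter{section}{-1}
\section{Prologue}

Aomoto \cite{Ao87} showed that integration by parts links Selberg integrals in which an elementary symmetric polynomial has been inserted. When the integrand depends on a further variable, the same idea gives a closed differential-difference system \cite{Fo93,FR12}. Forrester and Kumar \cite{FK23} made this system into an algorithm for the distribution of the largest eigenvalue of the $\beta$-Jacobi ensemble. Their paper ends by turning to the large $N$ limit, where at a soft edge one meets the $\beta$ Tracy--Widom law.

The system has a second reading. Its generating function satisfies the forward equation of a weighted branching diffusion, and the density of the largest eigenvalue is the rate at which this diffusion dies out. Branching diffusions also describe the numbers of visits of a random walk to successive levels, and the generation sizes of a random tree. This suggests looking for the $\beta$ Tracy--Widom law in the height of walks and trees. We will show that it is the universal limit for a large class of such models, whose definition involves neither eigenvalues nor a logarithmic pair potential.

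\section{Introduction}

\subsection{The $\beta$ Tracy--Widom law}
For $\beta>0$ the Gaussian $\beta$-ensemble has density proportional to
\begin{equation}\label{gbe}
\prod_{j=1}^N e^{-\beta\lambda_j^2/4}\prod_{j<k}|\lambda_j-\lambda_k|^\beta .
\end{equation}
Ram\'irez, Rider and Vir\'ag \cite{RRV11} proved that $N^{1/6}(\lambda_{\max}-2\sqrt N)$ converges in law to a random variable $\TW_\beta$, and that its distribution function satisfies
\begin{equation}\label{tail}
F_\beta(-t)=\exp\big(-\beta t^3/24+o(t^3)\big),\qquad t\to\infty .
\end{equation}
These are the only results of random matrix theory that we assume. For $\beta=2$ and $\beta=1$ one recovers the GUE and GOE laws of Tracy and Widom \cite{TW94,TW96}.

The classical laws also occur far from random matrices, for example for longest increasing subsequences \cite{BDJ99} and for free energies of directed polymers \cite{OO15}. For general $\beta$, universality is known for log-gases with a general potential \cite{BEY14,KRV16} and for their discrete analogues \cite{GH19}. In those models $\beta$ is present from the start, as the exponent of repulsion.

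\subsection{Self-repelling walks}
A polymer with excluded volume is modelled by a random walk whose self-intersections are penalised or forbidden. The Brownian version is the Edwards model. In one dimension, and without a trap, it was analysed by van der Hofstad, den Hollander and K\"onig \cite{HHK97}, following Westwater. The Ray--Knight theorems lead there to a Sturm--Liouville operator of the kind appearing in (\ref{pde}) below, with $x$ held fixed. The same authors proved that the Edwards model describes the free energy and speed of general weakly interacting walks \cite{HHK03}. The macroscopic shape of a stretched self-repelling polymer in a force field is studied in \cite{KV26}. Brownian area and squared local time also occur in the moment formulas of Gorin and Shkolnikov \cite{GS18} for the soft edge, but there the squared local time has the attractive sign.

A self-repelling walk in a trap fills the trap up to a certain level, as a liquid would. Our concern is with the fluctuations of that level.

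\subsection{Our study}
We start from a probability measure $\PP$ of one of two kinds. Each specifies occupation numbers $\ell_0,\ell_1,\dots$ and a constant $\kappa$.
\begin{enumerate}
\item \emph{Walks.} Let $p$ be a probability distribution on $\mathbb Z$ with mean zero, variance $\sigma^2$ and $p(0)=0$, whose support is finite and generates $\mathbb Z$. A configuration is a sequence $S_0=0,S_1,\dots,S_n=0$ of non-negative integers, of any length $n\ge1$. Its probability is proportional to $\prod_j p(S_j-S_{j-1})$. These weights are summable, as the walk killed below zero is transient. Put $\ell_k=\#\{1\le j\le n:S_j=k\}$ and $\kappa=4/\sigma^2$.
\item \emph{Trees.} A configuration is a Galton--Watson tree whose offspring law has mean one and variance $\sigma^2\in(0,\infty)$. Here $\ell_k$ is the size of generation $k$, and $\kappa=\sigma^2$.
\end{enumerate}
The height is $H=\max\{k:\ell_k>0\}$. For a large integer $m$ define the probability measure
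\begin{equation}\label{model}
d\PP_m\propto e^{-\En}\,d\PP,\qquad \En=\sum_{k\ge0}e_k(\ell_k),\qquad
e_k(\ell)=\sum_{j=0}^{\ell-1}u\Big(\frac km,\frac jm\Big).
\end{equation}
The cost function $u:[0,\infty)^2\to(-\infty,\infty]$ is subject to two conditions.
\begin{itemize}
\item[(U1)] \emph{Repulsion.} The function $u$ is continuous. For each $y$, the map $\rho\mapsto u(y,\rho)$ is non-decreasing, strictly increasing while finite, and positive for large $\rho$.
\item[(U2)] \emph{A non-degenerate edge.} There is $y_*>0$ such that $u(y,0)<\infty$ for $y<y_*$, $u(y_*,0)=0$, and $u(y,0)\ge0$ for $y>y_*$. At $(y_*,0)$ the function $u$ is differentiable, with partial derivatives $u_y>0$ and $u_\rho>0$.
\end{itemize}
Then $\En$ is bounded below for each $m$, and $\PP_m$ is well defined for large $m$. The macroscopic profile will turn out to be
\[
\bar\rho(y)=\inf\{\rho\ge0:u(y,\rho)\ge0\}.
\]
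It is continuous, vanishes for $y\ge y_*$, and satisfies $\bar\rho(y_*-s)\sim(u_y/u_\rho)s$ as $s\downarrow0$.

\begin{theorem}\label{main}
In either case {\rm(1)} or {\rm(2)}, assume {\rm(U1)} and {\rm(U2)}, and put
\begin{equation}\label{beta}
\beta=\frac{\kappa u_\rho}{2u_y},\qquad a=\beta\Big(\frac{m}{\kappa^2u_\rho}\Big)^{1/3}.
\end{equation}
Under $\PP_m$, the variable $(H-my_*)/a$ converges in law to $\TW_\beta$ as $m\to\infty$.
\end{theorem}

Thus $\beta$ is $\kappa/2$ divided by the magnitude of the slope of the profile at its edge. For walks, the choice $u(y,\rho)=g\rho+v(y)$ with $g>0$ is the Domb--Joyce model with coupling $g/m$ in a trap $v(k/m)$. If $v$ is continuous and its largest zero $y_*>0$ has $v'(y_*)>0$, the theorem applies with $\beta=2g/(\sigma^2v'(y_*))$.

Since $u$ may be infinite, strict self-avoidance is also covered. Consider a graph with layers of sizes $w_0,w_1,\dots$, in which every vertex of layer $k$ is joined to every vertex of layer $k+1$. By a \emph{polygon} we mean a closed path which starts in layer $0$ and repeats no vertex before closing.

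\begin{corollary}\label{saw}
{\rm(a)} Fix an integer $d\ge1$ and $\lambda>1/d$, and let $w_k=d(m-k)$ for $0\le k<m$. Choose a polygon with probability proportional to $(\lambda/2m)^{\rm length}$, and let $w_{\min}$ be the size of the smallest layer that it visits. Then, in law,
\[
(2\lambda/m)^{1/3}\,(m/\lambda-w_{\min})\longrightarrow\TW_{2/d}.
\]
{\rm(b)} Fix $\beta>0$ and let $w_k=m$ for all $k$. Weight a polygon by a factor $(2m)^{-1}e^{2(1-k/m)/\beta}$ for each of its vertices in layer $k$. Then $\beta^{-1}(16/m)^{1/3}(H-m)\to\TW_\beta$ in law.
\end{corollary}

There is no external field in (a). Layers of sizes $1,2,3,\dots$ give the GUE law, and layers of sizes $2,4,6,\dots$ give the GOE law.

In Section~\ref{S2} we characterise $\TW_\beta$ as the limiting extinction time of a weighted branching diffusion, uniformly over a wide range of initial values. In Section~\ref{S3} we show that each discrete model delivers such an initial value. This does not follow from an invariance principle, because the energy is of order $m^2$ and the fluctuations are decided by a part of it of order one. We bridge the gap by successive conditioning on smaller scales, in the spirit of the bootstrap used for Coulomb gases \cite{Le17}. The estimates needed for non-interacting walks and trees are proved in the Appendix. We do not treat ensembles of fixed size, or walks with a free end.

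Throughout, $\theta=\beta/2$, and $C$ denotes a positive constant which may change from line to line.

\section{Identification of the limit law}\label{S2}

\subsection{The differential-difference system}
Let $n=N-1$. For $s\in\mathbb R$ and $\xi\ge0$ put
\[
\Pi=\prod_{j=1}^n(\xi+r_j),\qquad
w=\prod_{j=1}^n r_j^{\beta-1}e^{-\beta(s-r_j)^2/4}\prod_{j<k}|r_j-r_k|^\beta,
\]
\[
J(s,\xi)=\int_{(0,\infty)^n}\Pi\,w\,dr=\sum_{q=0}^nJ_q(s)\xi^{n-q}.
\]
Regarding the $r_j$ as the distances from the largest eigenvalue $s$ to the others, we see that $e^{-\beta s^2/4}J(s,0)$ is proportional to the density of $\lambda_{\max}$ in (\ref{gbe}).

Write $\Pi_j=\Pi/(\xi+r_j)$ and $\Pi_{jk}=\Pi_j/(\xi+r_k)$. The function $r_j\Pi_jw$ is absolutely continuous in $r_j$ and vanishes at $0$ and $\infty$. Since $r_j\Pi_j-r_k\Pi_k=\xi(r_j-r_k)\Pi_{jk}$, we obtain
\[
0=\sum_j\int\frac{\partial}{\partial r_j}(r_j\Pi_jw)\,dr
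=\int\Big(\beta\,\partial_\xi\Pi+\theta\xi\,\partial_\xi^2\Pi+\theta\sum_j(s-r_j)r_j\Pi_j\Big)w\,dr .
\]
Now $(s-r_j)r_j\Pi_j=(s-r_j)\Pi-\xi(s+\xi)\Pi_j+\xi\Pi$, and $\partial_sw=-\theta w\sum_j(s-r_j)$. Hence
\begin{equation}\label{gen}
\partial_sJ=\theta\big(\xi\,\partial_\xi^2J+(2-\xi(s+\xi))\partial_\xi J+n\xi J\big).
\end{equation}
In terms of coefficients, with $J_{-1}=J_{n+1}=0$, this reads
\[
J_q'=\theta\big((n-q+1)(n-q+2)J_{q-1}-(n-q)sJ_q+(q+1)J_{q+1}\big).
\]
It is the Gaussian form of the system in \cite[\S2.1]{FK23}, at the step which raises the exponent $\alpha$ there from $\beta-1$ to $\beta$. Equations of the type (\ref{gen}), and their solutions by such integrals, are also known under the name of quantum Painlev\'e equations \cite{Na11,Ru14}.

Let $N'=N+1/2-1/\beta$, the shifted variable of \cite{FT19}, and take $N$ so large that $N'>0$. Set
\[
s=2\sqrt{N'}+xN'^{-1/6},\qquad \xi=zN'^{-1/6},\qquad
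\psi_N(x,z)=c_Ne^{-\beta s^2/4-s\xi/2-\xi^2/4}J(s,\xi).
\]
Choose $c_N$ so that $\theta\psi_N(x,0)$ is the density of $N'^{1/6}(\lambda_{\max}-2\sqrt{N'})$. This variable also converges to $\TW_\beta$. Then $\psi_N>0$, and substitution in (\ref{gen}) gives
\begin{equation}\label{pdeN}
\partial_x\psi_N=\theta\big(z\partial_z^2+2\partial_z-V_N\big)\psi_N,\qquad
V_N=z(x+z)+\frac{z(x+z)^2}{4N'^{2/3}} .
\end{equation}
With $z=|\mathbf r|^2$ and $\mathbf r\in\mathbb R^4$ we have $z\partial_z^2+2\partial_z=\frac14\Delta$. So (\ref{pdeN}) is a heat equation on $\mathbb R^4$ with a polynomial potential.

\subsection{The large $N$ limit}

\begin{lemma}\label{psi}
There is a non-negative classical solution on $\mathbb R\times\mathbb R^4$ of
\begin{equation}\label{pde}
\partial_x\psi=\theta\big(z\partial_z^2+2\partial_z-z(x+z)\big)\psi
\end{equation}
such that $\theta\psi(x,0)$ is a density for $\TW_\beta$. Moreover, for $|x|\le t$ the function $z^{-A_t}e^z\psi(x,z)$ is non-increasing in $z>0$, where $A_t=(t+3)^{3/2}+(3/\theta)^3$.
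\end{lemma}

\begin{proof}
We first prove the monotonicity for $\psi_N$, with $t$ fixed and $N$ large. By (\ref{pdeN}), the function $g=z+z\partial_z\log\psi_N$ satisfies
\[
g_x=\theta\Big(zg_{zz}+(2g-2z+1)g_z-\frac{g^2+g}{z}-z(\partial_zV_N-1)\Big).
\]
It vanishes at $z=0$. As the $J_q$ are positive, $g\le z+n-\xi(s+\xi)/2$, so $g\to-\infty$ as $z\to\infty$, locally uniformly in $x$. From $(x+z)(x+3z)\ge-x^2/3$ we get $\partial_zV_N-1\ge2z-t-3$ for $|x|\le t+1$ and $N$ large. At a positive maximum of $g(x,\cdot)$ we therefore have
\[
g_x\le-\theta\big(g^2/z+z^2-(t+3)^2/4\big)\le-\theta\big(g^{4/3}-(t+3)^2/4\big).
\]
The function $B(x)=(t+3)^{3/2}+(3/\theta)^3(x+t+1)^{-3}$ is infinite at $x=-t-1$ and satisfies $B'>-\theta(B^{4/3}-(t+3)^2/4)$. Hence $\max_z g$ cannot reach $B$ for a first time in $(-t-1,t]$. So $g\le A_t$ for $|x|\le t$, which is the required monotonicity.

Since $\theta\int\psi_N(x,0)\,dx=1$, each unit interval contains an $x$ with $\psi_N(x,0)\le1/\theta$. The parabolic Harnack inequality then bounds $\psi_N$ on compact subsets of $\mathbb R\times\mathbb R^4$, uniformly in $N$. By the interior Schauder estimates a subsequence converges locally, with its derivatives, to a solution of (\ref{pde}); see \cite{Li96} for both results. Both asserted properties pass to the limit.
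\end{proof}

\subsection{An extinction time}
Let $\mathsf P_{x,z}$ be the law of Feller's branching diffusion
\begin{equation}\label{feller}
d\zeta=\sqrt{\beta\zeta}\,dB
\end{equation}
started from $z>0$ at time $x$. It is absorbed at zero at a time $\tau$, and $\mathsf P_{x,z}(\tau\le x+T)=e^{-z/(\theta T)}$. Introduce the weight
\[
W=\exp\Big(-\theta\int_x^\infty\zeta_s(s+\zeta_s)\,ds\Big).
\]
If the starting time is $-t<0$, completing the square gives
\begin{equation}\label{square}
W\le\exp\big(\theta t^3/12-\theta D_t\big),\qquad D_t=\int_{-t}^0(\zeta_s+s/2)^2ds,
\end{equation}
with equality when $\tau\le0$. Let $\mathsf Q_{x,z}$ be the probability measure proportional to $W\,d\mathsf P_{x,z}$, and let $\mathcal L_{x,z}$ be the law of $\tau$ under it. The measures $\mathsf Q_{x,z}$ form a Markov family.

\begin{lemma}\label{ext}
Under the measure $\mathsf Q_t=\int_0^\infty dz\,\psi(-t,z)\,W\,d\mathsf P_{-t,z}$, the time $\tau$ has density $\theta\psi(x,0)$ on $(-t,\infty)$. Furthermore,
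\begin{equation}\label{mass}
\int_0^\infty\psi(-t,z)\,dz\le\exp\big(-\theta t^3/12+o(t^3)\big),\qquad t\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be the diffusion with generator $\theta(z\partial_z^2+2\partial_z)$ started from $0$. It is a multiple of a squared Bessel process of dimension four. By Lemma~\ref{psi}, $\psi$ is bounded when $x$ is bounded, and so is the negative part of the potential. With $T=x+t>0$, the Feynman--Kac formula therefore gives
\[
\psi(x,0)=\mathsf E\Big[\psi(-t,X_T)\exp\Big(-\theta\int_0^TX_s(x-s+X_s)\,ds\Big)\Big].
\]
The density of $X_T$ at $z$ is $z(\theta T)^{-2}e^{-z/(\theta T)}$. This is $1/\theta$ times the density of $\tau$ at $x$ under $\mathsf P_{-t,z}$. Given $\tau=x$, the process $\zeta$ is the bridge of $X$ from $z$ to $0$, whose time reversal is the bridge from $0$ to $z$ \cite{PY82}. This proves the first claim.

Let $z\le1\le t$. As $\zeta$ is a martingale, the event $\{\tau\le1-t,\ \sup\zeta\le2e^{1/\theta}\}$ has $\mathsf P_{-t,z}$-probability at least $e^{-1/\theta}/2$. On it $W\ge1/C$. The first claim now gives $\int_0^1\psi(-t,z)\,dz\le CF_\beta(1-t)$. For $z\ge1$, comparison with the points of $[1/2,1]$ by Lemma~\ref{psi} gives
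\[
\psi(-t,z)\le2(2z)^{A_t}e^{1-z}\int_0^1\psi(-t,z')\,dz' .
\]
The integral in (\ref{mass}) is thus at most $C2^{A_t}\Gamma(A_t+1)F_\beta(1-t)$, and (\ref{tail}) applies.
\end{proof}

\subsection{Loss of memory}
The next estimate shows that the initial value matters only through its leading order. We write $d_{\rm TV}$ for total variation distance.

\begin{lemma}\label{couple}
For all $x\in\mathbb R$ and $z_1,z_2>0$,
\[
d_{\rm TV}(\mathcal L_{x,z_1},\mathcal L_{x,z_2})\le\frac{|z_1-z_2|}{z_1+z_2}.
\]
\end{lemma}

\begin{proof}
Assume $z_1>z_2$. Take independent solutions $\zeta^1,\zeta^2$ of (\ref{feller}) with these initial values, and let $W_1,W_2$ be their weights. Let $A$ be the event that they never meet at a positive value. Outside $A$, exchanging the paths after their first meeting preserves their joint law and $W_1W_2$, and exchanges the extinction times. The distance is therefore at most $\mathsf E[W_1W_2;A]/\mathsf E[W_1W_2]$.

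We use the skew product decomposition of Warren and Yor \cite{WY98}. Put $\Sigma=\zeta^1+\zeta^2$ and $\omega=(\zeta^1-\zeta^2)/\Sigma$. In the clock $r=\beta\int ds/\Sigma_s$, It\^o's formula gives
\[
d\Sigma=\Sigma\,dB,\qquad d\omega=\sqrt{1-\omega^2}\,dB',
\]
with independent Brownian motions $B,B'$. The clock runs to infinity, since geometric Brownian motion does not reach zero. By pathwise uniqueness the two time-changed processes are independent. The event $A$ says that the martingale $\omega$ is absorbed at $1$ without visiting $0$. It has probability $\omega_0=(z_1-z_2)/(z_1+z_2)$.

The process $Y=\omega^2$ solves $dY=2\sqrt{Y(1-Y)}\,dB''+(1-Y)\,dr$. Conditioning on $A$ is the Doob transform by $\omega$, and changes the drift to $3(1-Y)$. By the comparison theorem \cite[Ch.~IX]{RY99}, it makes the whole path $Y$ stochastically larger. But for fixed $\Sigma$,
\[
W_1W_2=\exp\Big(-\theta\int\big(s\Sigma_s+\tfrac12\Sigma_s^2+\tfrac12\Sigma_s^2Y_s\big)ds\Big)
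\]
is decreasing in $Y$. Hence $\mathsf E[W_1W_2;A]\le\omega_0\,\mathsf E[W_1W_2]$.
\end{proof}

\begin{proposition}\label{limit}
For every $K\ge1$,
\[
\lim_{t\to\infty}\ \sup_{t/K\le z\le Kt}d_{\rm TV}(\mathcal L_{-t,z},\TW_\beta)=0 .
\]
\end{proposition}

\begin{proof}
All estimates will be uniform in the stated range of $z$. We first show that
\begin{equation}\label{lowerW}
\mathsf E_{-t,z}W\ge\exp(\theta t^3/12-Ct^2).
\end{equation}
Let $\gamma(s)=\sqrt{-s/2}$ on $[1-t,-8]$, and extend $\gamma$ linearly to $[-t,1-t]$ with $\gamma(-t)=\sqrt z$. For large $t$ we have $\gamma\ge2$ and $\int\gamma'^2\le Ct$. The process $\sqrt\zeta$ has constant diffusion coefficient and drift $-\theta/(4\sqrt\zeta)$, which is bounded while $|\sqrt\zeta-\gamma|\le1$. Brownian motion stays in a fixed interval for time $t$ with probability at least $e^{-Ct}$. By Girsanov's theorem and the Cauchy--Schwarz inequality, a bound of the same form holds for the event that $|\sqrt\zeta-\gamma|\le1$ on $[-t,-8]$. With conditional probability at least $1/C$, the process then dies before time $0$ without exceeding $C$. On this event $D_t\le Ct^2$, which proves (\ref{lowerW}).

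By (\ref{square}) and (\ref{lowerW}), $D_t/t^3\to0$ in probability under $\mathsf Q_{-t,z}$. By (\ref{square}) and (\ref{mass}), the same holds under $\mathsf Q_t$, whose mass $1-F_\beta(-t)$ tends to one. Take independent paths $\zeta^1,\zeta^2$ from $\mathsf Q_{-t,z}$ and from the normalised $\mathsf Q_t$. Put $\Omega_x=|\zeta_x^1-\zeta_x^2|/(\zeta_x^1+\zeta_x^2)$, with $\Omega_x=1$ if either path has died. Both paths are within $o(t)$ of $-x/2$ outside a subset of $[-t,-t/2]$ of measure $o(t)$, with probability tending to one. Therefore
\[
\frac2t\int_{-t}^{-t/2}\mathsf E\,\Omega_x\,dx\to0 .
\]
Choose a deterministic $x$ at which $\mathsf E\,\Omega_x$ is at most this average. By the Markov property at $x$ and Lemma~\ref{couple}, the laws of the two extinction times are at distance at most $\mathsf E\,\Omega_x$. By Lemma~\ref{ext}, the second law is that of $\TW_\beta$ conditioned to exceed $-t$.
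\end{proof}

\section{Universality}\label{S3}

From now on $\beta$ and $a$ are given by (\ref{beta}). Near the edge, heights are measured in units of $a$, and occupation numbers in units of $b=(\kappa m/u_\rho)^{1/3}$. These units satisfy
\begin{equation}\label{units}
\frac{\kappa a}{b}=\beta,\qquad \frac{u_\rho ab^2}{2m}=\frac{u_ya^2b}{m}=\theta .
\end{equation}
We call $t_k=(my_*-k)/a$ the \emph{depth} of level $k$. Note that $e_k\ge0$ when $t_k\le0$.

\subsection{Cutting at a level}
In case (1), a \emph{piece} above level $i\ge0$ is a maximal run of consecutive terms of the walk that exceed $i$. Let $\F_i$ be generated by the sequence obtained on replacing each piece by its first term. The \emph{type} of a piece consists of its first term and the term following the piece, both measured from $i$. There are finitely many types. In case (2), a piece is the family of descendants of a vertex in generation $i$. There is one type, and $\F_i$ is generated by the tree up to generation $i$.

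In both cases $(\F_i)$ is a filtration. The number $\nu_i$ of pieces above $i$ is $\F_i$-measurable, as are $\ell_0,\dots,\ell_i$. Under $\PP(\cdot\,|\,\F_i)$ the pieces are independent, with laws determined by their types. Consequently
\begin{equation}\label{gibbs}
d\PP_m(\cdot\,|\,\F_i)\propto e^{-\En_i}\,d\PP(\cdot\,|\,\F_i),\qquad \En_i=\sum_{k>i}e_k(\ell_k).
\end{equation}
Let $R$ be the largest step length in case (1), and $R=1$ in case (2). For $k\ge R$,
\begin{equation}\label{cross}
\ell_k\le\nu_k+\nu_{k-1},\qquad \nu_k\le\ell_k+\ell_{k-1}+\dots+\ell_{k-R+1}.
\end{equation}
For trees this is trivial, as $\nu_k=\ell_k$. For walks, the step after a visit to $k$ either begins a piece above $k$ or ends a piece above $k-1$, and a piece above $k$ is entered from one of the $R$ levels listed.

The next lemma, proved in the Appendix, contains all further information about $\PP$ that we use. In it, levels and heights are measured from the cut.

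\begin{lemma}\label{pieces}
{\rm(i)} For one piece of any type, $k\,\PP(H\ge k)$ has a limit in $(0,\infty)$, and $\EE\ell_k\le C$, $\EE\ell_k^2\le Ck$ for $k\ge1$.

{\rm(ii)} Superpose $\nu$ independent pieces. Suppose that as $m\to\infty$ the proportions of the types converge and $\nu/b\to\nu_\infty\in(0,\infty)$. Then
\[
\big((\ell_{\lceil as\rceil}/b)_{s>0},\,H/a\big)\longrightarrow(\zeta,\tau)
\]
in law in $L^2(0,\infty)\times\mathbb R$, where $\zeta$ has law $\mathsf P_{0,z}$ for some $z\in[\nu_\infty/C,C\nu_\infty]$. Here $C$ depends only on the model.

{\rm(iii)} Let $\varrho\ge0$ be continuous with compact support in $(0,1)$, and let $\eta>0$. There are $C,t_0,m_0$ such that for $t\ge t_0$ and $m\ge m_0$, one piece of any type has, with probability at least $a^{-1}e^{-Ct^2}$, the properties
\[
\lfloor a\rfloor\le H<at,\qquad |\ell_k-bt\,\varrho(k/at)|\le\eta bt+r_k\quad(k\ge1),
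\]
for some numbers $r_k\ge0$ with $\sum_kr_k^2\le Cm$.
\end{lemma}

\subsection{The macroscopic profile}

\begin{lemma}\label{macro}
For each $\epsilon>0$, the number of levels $k\le my_*$ with $|\ell_k/m-\bar\rho(k/m)|>\epsilon$ is $o(m)$ in $\PP_m$-probability.
\end{lemma}

\begin{proof}
The function $E(y,\rho)=\int_0^\rho u(y,\rho')\,d\rho'$ is convex in $\rho$, with unique minimiser $\bar\rho(y)$. By (U1) and compactness, it exceeds its minimum by some $c_\epsilon>0$ whenever $y\le y_*$ and $|\rho-\bar\rho(y)|\ge\epsilon/2$. Put $E_*=\int_0^{y_*}E(y,\bar\rho(y))\,dy$. Monotonicity of $u$ gives, for $k\le my_*$,
\[
mE\big(k/m,(\ell-1)_+/m\big)-C\le e_k(\ell)\le mE(k/m,\ell/m).
\]
A configuration with at least $\epsilon'm$ exceptional levels thus has $\En\ge m^2(E_*+\epsilon'c_\epsilon-o(1))$. It suffices to show that
\begin{equation}\label{Z}
\EE\,e^{-\En}\ge\exp\big(-m^2(E_*+o(1))\big).
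\end{equation}
With fixed positive probability $\ell_0=\nu_0=1$. Apply Lemma~\ref{pieces}(iii) to the single piece, with $t=my_*/a$ and
\[
\varrho(s)=\frac{\beta}{\kappa y_*}\,\bar\rho(y_*s)\chi(s),
\]
where $0\le\chi\le1$ is continuous with compact support in $(0,1)$. With probability at least $\exp(-Cm^{4/3})$ we then have $H<my_*$, and $\ell_k/m$ is uniformly within $\eta\kappa y_*/\beta+o(1)$ of $\bar\rho(k/m)\chi(k/my_*)$. The function $u$ is bounded on a neighbourhood of the compact set $\{y\le y_*,\ \rho\le\bar\rho(y)\}$. Letting $m\to\infty$, then $\eta\to0$ and $\chi\uparrow1$, gives (\ref{Z}).
\end{proof}

\subsection{Descent through the scales}
Call a level $k$ of positive depth \emph{good} if
\[
bt_k/16\le\nu_k\le2Rbt_k .
\]
This event belongs to $\F_k$. We will find good levels by the following observation, valid for $t\ge1$, $at\le my_*$ and large $m$.
\begin{itemize}
\item[$(*)$] Suppose that fewer than $at/(8(R+1))$ of the levels with depth in $[t/4,t/2]$ violate the inequalities $t/16\le\ell_k/b\le t/2$. Then some level with depth in $[t/4,t/2]$ is good.
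\end{itemize}
Indeed, there are at least $at/4-1$ levels in this range, so some $R+1$ consecutive levels $k-R,\dots,k$ all satisfy the inequalities. By (\ref{cross}), both $\nu_k$ and $\nu_{k-1}$ are at most $Rbt/2$, and one of them is at least $bt/32$.

We also need the form of the energy near the edge. By (U2) and (\ref{units}), for each $\eta>0$ there is $\delta'>0$ such that, with $\zeta=\ell/b$,
\begin{equation}\label{expand}
\Big|\frac a\theta e_k(\ell)-\zeta(\zeta-t_k)\Big|\le\eta\,\zeta(\zeta+|t_k|)+\frac\zeta b
\qquad\text{if }\ \ell\le\delta'm,\quad a|t_k|\le\delta'm .
\end{equation}

\begin{proposition}\label{step}
There are $c,\delta,t_0>0$ such that the following holds for all large $m$. If level $i$ is good and has depth $t\in[t_0,\delta m/a]$, then
\[
\PP_m\big(\text{no level with depth in }[t/4,t/2]\text{ is good}\ \big|\ \F_i\big)\le e^{-ct^3}.
\]
\end{proposition}

\begin{proof}
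Fix $\eta=2^{-15}/(R+1)$ and the corresponding $\delta'$. We will take $\delta<\min(\delta',y_*)$ small and $t_0$ large. Write
\[
\zeta_k=\ell_k/b,\qquad \bar\zeta_k=t_k/2,\qquad \|f\|^2=\frac1a\sum_{i<k\le my_*}f_k^2 .
\]
The sum has at most $at$ terms.

\emph{A lower bound on the energy.} For $i<k\le my_*$ and $j\ge bt$ we have, if $\delta$ is small,
\[
m\,u(k/m,j/m)\ge(1-\eta)u_\rho bt-(1+\eta)u_yat>0,
\]
because $u_\rho b=2u_ya$. Hence $e_k(\ell)\ge e_k(\min(\ell,\lceil bt\rceil))$. For $\zeta\le2t$ the error in (\ref{expand}) is at most $7\eta t^2$. So every configuration satisfies
\begin{equation}\label{low}
\En_i/\theta\ge\|\min(\zeta,t)-\bar\zeta\|^2-\|\bar\zeta\|^2-7\eta t^3 .
\end{equation}
At a level violating the inequalities in $(*)$ we have $|\min(\zeta_k,t)-\bar\zeta_k|\ge t/16$. If no level with depth in $[t/4,t/2]$ is good, the first term on the right of (\ref{low}) is therefore at least $16\eta t^3$, and
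\begin{equation}\label{bad}
\En_i/\theta\ge-\|\bar\zeta\|^2+9\eta t^3 .
\end{equation}

\emph{Configurations of small energy.} Choose a continuous $\varrho$ with values in $[0,1/2]$ and compact support in $(0,1)$, within $\eta$ of $(1-s)/2$ in $L^2(0,1)$. We ask one piece to behave as in Lemma~\ref{pieces}(iii), and all the others to have height less than $h=C_0+a/t$. By Lemma~\ref{pieces}(i) we can fix $C_0$ so that a piece reaches height $h$ with probability at most $C/h\le1/2$. As level $i$ is good, the other pieces are all short with probability at least $e^{-C\nu_i/h}\ge e^{-Ct^2}$.

Given this event, the short pieces are still independent, and their moments are at most doubled. By Lemma~\ref{pieces}(i) and Markov's inequality, their total occupation numbers $\ell_k'$ satisfy, with conditional probability at least $1/2$,
\[
\sum_k(\ell_k')^2\le Ch(\nu_i^2+\nu_ih)\le C(b^2t^2+mt).
\]
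Since $h<\lfloor a\rfloor$, the $\nu_i$ choices of the tall piece give disjoint events. Also $\nu_i\ge a$ once $t_0$ is large. The union $G$ of these events thus has $\PP(G\,|\,\F_i)\ge e^{-Ct^2}$.

On $G$ no level above $my_*$ is occupied, and
\[
\max_{k>i}\ell_k\le C(bt+\sqrt{mt})\le C\delta m+o(m)\le\delta'm
\]
if $\delta$ is small. By the triangle inequality, $\|\zeta-\bar\zeta\|\le3\eta t^{3/2}+Ct\le4\eta t^{3/2}$, and in particular $\|\zeta\|\le t^{3/2}$. Summing (\ref{expand}) now gives, on $G$,
\begin{equation}\label{up}
\En_i/\theta\le\|\zeta-\bar\zeta\|^2-\|\bar\zeta\|^2+3\eta t^3\le-\|\bar\zeta\|^2+5\eta t^3 .
\end{equation}

By (\ref{gibbs}), (\ref{bad}) and (\ref{up}), the probability in question is at most $\exp(-4\theta\eta t^3+Ct^2)$. This proves the claim with $c=\theta\eta$.
\end{proof}

\subsection{The large $m$ limit}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $T=\delta m/a$. We have $\bar\rho(y_*-s)\sim bs/(2a)$ as $s\downarrow0$. After decreasing $\delta$, we may therefore assume that $m\bar\rho(k/m)/b\in[T/10,T/3]$ whenever $t_k\in[T/4,T/2]$. By Lemma~\ref{macro} and $(*)$, there is a good level in this range with probability tending to one. Let $I_0$ be the lowest one.

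Fix $L\ge t_0$ and let $m$ be large. As long as $I_n$ has depth $t\ge4L$, let $I_{n+1}$ be the lowest good level with depth in $[t/4,t/2]$. These are stopping times for $(\F_i)$. Unless a required level fails to exist, the construction ends at a good level $I$ with depth in $[L,4L)$, which is again a stopping time. The depth is at least halved at each step. So by Proposition~\ref{step} the probability of failure is at most
\begin{equation}\label{fail}
o(1)+\sum_{j\ge0}\exp\big(-c\,(2^jL)^3\big).
\end{equation}

Now take any sequence $m\to\infty$, levels $i$ with depth in $[L,4L)$, and atoms of $\F_i$ on which $i$ is good. Pass to a subsequence along which the depth tends to some $t$, and along which $\nu_i/b$ and the proportions of the types converge. By Lemma~\ref{pieces}(ii), under $\PP(\cdot\,|\,\F_i)$ the scaled profile and $X_m=(H-my_*)/a$ converge to $(\zeta,\tau)$ under $\mathsf P_{-t,z}$. Here $t/K\le z\le Kt$, with $K$ independent of $L$.

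Convergence in $L^2$ implies that $\max_{k>i}\ell_k\le(\sum_{k>i}\ell_k^2)^{1/2}$ is of order at most $\sqrt m$ in probability. As $X_m$ is tight, (\ref{expand}) then applies, for any fixed $\eta$, to all occupied levels above $i$ with probability tending to one. Hence
\[
(X_m,e^{-\En_i})\longrightarrow(\tau,W)\quad\text{in law}.
\]
By (\ref{low}), $e^{-\En_i}$ is bounded uniformly in $m$. It follows from (\ref{gibbs}) that the law of $X_m$ under $\PP_m(\cdot\,|\,\F_i)$ tends to $\mathcal L_{-t,z}$.

The sequence of conditionings was arbitrary. So for continuous $\phi:\mathbb R\to[0,1]$, conditioning on $\F_I$ and using (\ref{fail}) gives
\[
\limsup_{m\to\infty}\big|\EE_m\phi(X_m)-\EE\phi(\TW_\beta)\big|
\le\sum_{j\ge0}e^{-c(2^jL)^3}+\sup_{t\ge L}\ \sup_{t/K\le z\le Kt}d_{\rm TV}(\mathcal L_{-t,z},\TW_\beta).
\]
By Proposition~\ref{limit}, the right side tends to zero as $L\to\infty$.
\end{proof}

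\begin{proof}[Proof of Corollary~\ref{saw}]
The sequence of layers visited by a polygon is a configuration of case (1) with $p(\pm1)=1/2$, so $\kappa=4$. The number of polygons with a given sequence of layers is $\prod_k\prod_{j<\ell_k}(w_k-j)_+$. The law of the sequence is therefore (\ref{model}), with
\[
u(y,\rho)=-\log\big(\lambda\,(d(1-y)-\rho)_+\big)\ \text{ in (a)},\qquad
u(y,\rho)=\frac2\beta(y-1)-\log(1-\rho)_+\ \text{ in (b)}.
\]
Both functions satisfy (U1) and (U2). In (a) we have $y_*=1-1/(\lambda d)$, $u_y=\lambda d$ and $u_\rho=\lambda$. This gives $\beta=2/d$ and $a=d^{-1}(m/2\lambda)^{1/3}$, while $w_{\min}=d(m-H)$. In (b) we have $y_*=1$, $u_y=2/\beta$ and $u_\rho=1$, so $a=\beta(m/16)^{1/3}$. Paths of length two have vanishing probability, so it does not matter whether they are counted as polygons.
\end{proof}

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
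\setcounter{equation}{0}

Here we prove Lemma~\ref{pieces}. Write $\bar a=\lfloor a\rfloor$ and $\bar b=\lfloor b\rfloor$. Recall that $a/b$ is constant and that $a^3$ is proportional to $m$. We use two elementary properties of the diffusion (\ref{feller}). On a bounded time interval it has positive probability of staying close to any given positive continuous path with the same initial value. From a small initial value it dies quickly, and stays small, with probability close to one.

\subsection*{Case (1)}
We use the invariance principle for local times \cite{Bo82,CR83}: for a centred walk with bounded steps generating $\mathbb Z$, the scaled walk and its occupation numbers converge jointly to Brownian motion and its local times, uniformly in space and on bounded time intervals. If space is scaled by $a$ and time by $a^2/\sigma^2$, then by (\ref{units}) the numbers $\ell_k/b$ converge to $\beta/4$ times the local time. By the second Ray--Knight theorem \cite[Ch.~XI]{RY99}, at an inverse local time of the starting point this limit consists of two independent solutions of (\ref{feller}), one on either side.

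(i) Let $P_\alpha$ be the law of the free walk started at $\alpha$. Let $T$ and $T_k$ be its entrance times into $(-\infty,0]$ and $[k,\infty)$. A piece of type $(\alpha,\alpha')$ is the walk before time $T$ under $P_\alpha(\cdot\,|\,S_T=\alpha')$. Optional stopping, with bounded overshoots, gives
\begin{equation}\label{ruin}
kP_\alpha(T_k<T)\to\alpha-E_\alpha S_T>0,\qquad P_j(T_k<T)\le(j+R)/k .
\end{equation}
Some sequence of allowed steps has sum $-1$. Placing its positive steps first shows that the strict descending ladder height $\Xi$ can have size $1$, so its law is aperiodic. The renewal theorem gives
\begin{equation}\label{renew}
\pi(k):=P_k(S_T=\alpha')\to\pi_\infty=P(|\Xi|>|\alpha'|)/E|\Xi| .
\end{equation}
This limit is positive, because the longest downward step exceeds $|\alpha'|$ and is a possible value of $|\Xi|$. The Markov property at $T_k$ now gives the first assertion.

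By (\ref{ruin}) for the reflected walk, a walk at $k$ has probability at least $1/(Ck)$ of stepping down and reaching $(-\infty,0]$ before returning to $[k,\infty)$. So if $k$ is visited before time $T$, the number of visits is geometric with mean at most $Ck$. The probability of a visit is at most $C/k$. This proves the moment bounds under $P_\alpha$, and the conditioning costs only a constant factor.

(ii) Fix $\epsilon>0$. By (i), the number of pieces reaching $\epsilon a$ is asymptotically Poisson with mean $\mu/\epsilon$, where $\mu\in[\nu_\infty/C,C\nu_\infty]$ does not depend on $\epsilon$. Follow such a piece from its first passage above $\epsilon a$ until it falls below $\sqrt a$. By (\ref{renew}), this segment has density $1+o(1)$ with respect to the free walk. By (\ref{ruin}), the piece later returns to $\epsilon a$ with probability $o(1)$. Its height and its occupation numbers above $\epsilon a$ therefore converge to those of a Brownian motion started at $\epsilon$ and killed at $0$.

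The same description applies to the positive excursions of a Brownian motion, run until $\beta/4$ times its local time at zero equals $z=\theta\mu$. The number of excursions reaching $\epsilon$ is Poisson with mean $z/(\theta\epsilon)$, and after reaching $\epsilon$ they are independent killed Brownian motions \cite[Ch.~XII]{RY99}. By the Ray--Knight theorem we obtain joint convergence of the profile on $[\epsilon,\infty)$ and of $\max(H/a,\epsilon)$. By (i), the expected squared $L^2$ norm of the profile on $(0,\epsilon)$ is $O(\epsilon)$, uniformly for large $m$. Now let $\epsilon\to0$.

(iii) Let $\Lambda(s)=(1-|s|)_+$, and let $\eta'>0$ be small. We build the piece from segments of four kinds.
\begin{itemize}
\item A \emph{block} at $j\bar a$ runs from that site to its $\bar b$th return. It stays at distance less than $2\bar a$, and its occupation numbers are within $\eta'b$ of $b\Lambda(k/\bar a-j)$. By the invariance principle and the Ray--Knight theorem, this has probability at least $1/C$.
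\item A \emph{move} runs from $j\bar a$ to a prescribed neighbour $(j\pm1)\bar a$. It stays at distance less than $2\bar a$ from $j\bar a$ and has occupation numbers at most $Cb$. This also has probability at least $1/C$: the invariance principle brings the walk within distance $R$ of its target, and a bounded number of further steps completes the move.
\item The \emph{entrance} runs from $\alpha$ to $2\bar a$ inside $(0,4\bar a)$, with $\sum\ell_k^2\le C_1a^3$. Without the last condition its probability is at least $1/(Ca)$, by (\ref{ruin}). Since $E_\alpha\sum_{k\le4a}\ell_k^2\le Ca^2$, at most half of this is lost when $C_1$ is large.
\item The \emph{exit} runs from $2\bar a$ until time $T$, with $T<T_{4\bar a}$, $S_T=\alpha'$ and $\sum\ell_k^2\le C_1a^3$. The probability of the first two conditions tends to $\pi_\infty/2$, by optional stopping and (\ref{renew}). Since $E_{2\bar a}\sum_{k\le4a}\ell_k^2\le Ca^3$, the total probability is at least $1/C$ when $C_1$ is large.
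\end{itemize}
After the entrance, move successively through the sites $j\bar a$ with $2\le j\le t-3$, performing $\lfloor t\varrho(j\bar a/at)\rfloor$ blocks at $j\bar a$. Then move back to $2\bar a$ and exit. There are $O(t^2)$ segments, so by the strong Markov property the probability is at least $a^{-1}e^{-Ct^2}$. Conditioning on $S_T=\alpha'$ only increases it.

The height lies in $[\bar a,at)$. The functions $b\Lambda(k/\bar a-j)$ of the blocks add up to a linear interpolation, which is within $\eta bt/3$ of $bt\varrho(k/at)$ for large $t$ and $m$. The errors of the blocks add up to at most $4\eta'bt\max\varrho$ at each level, and the moves contribute at most $Cb$. Each of these is at most $\eta bt/3$ for small $\eta'$ and large $t$. Take $r_k$ to be the contribution of the entrance and the exit.

\subsection*{Case (2)}
We use the theorems of Kolmogorov and Yaglom, in the form given in \cite{KNS66}: $k\,\PP(\ell_k>0)\to2/\sigma^2$, and $\ell_k/k$ conditioned on $\ell_k>0$ has an exponential limit law. We also use Feller's limit theorem in functional form \cite{Li72}: if the number of ancestors divided by $b$ tends to $z>0$, then $\ell_{\lceil as\rceil}/b$ converges locally uniformly in law to $\mathsf P_{0,z}$. The diffusion coefficient is that of (\ref{feller}) by (\ref{units}).

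(i) This follows from Kolmogorov's estimate, together with $\EE\ell_k=1$ and $\EE\ell_k^2=1+\sigma^2k$.

(ii) By Kolmogorov's estimate, a population of size at most $\epsilon b$ survives $\sqrt\epsilon\,a$ more generations with probability $O(\sqrt\epsilon)$. The extinction time thus converges jointly with the path, and convergence in $L^2$ follows. Here $z=\nu_\infty$.

(iii) By the theorems of Kolmogorov and Yaglom, $\ell_{\bar a}\in[b,2b]$ with probability at least $1/(Ca)$. As for the entrance above, we may also require $\sum_{k\le\bar a}\ell_k^2\le C_1a^3$. Put $r_k=\ell_k$ for $k\le\bar a$, and $r_k=0$ otherwise.

We then steer the population in periods of $\bar a$ generations. At the start of each period, split it into groups with sizes in $[\bar b,2\bar b)$. Let $\eta'>0$ be small. By (ii) and compactness of the range of initial sizes, each of the following behaviours of a group has probability at least $1/C$.
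\begin{itemize}
\item \emph{Growth}: its size stays within a factor $1\pm2\eta'$ of the initial size, and the final factor exceeds $1+\eta'$.
\item \emph{Decline}: the same holds with final factor below $1-\eta'$.
\item \emph{Death}: it dies out during the period without doubling.
\end{itemize}
Set the target $G_k=bt(\varrho(k/at)+\eta/3)$. Ask all groups to grow if the population is below the target, and to decline otherwise. Over one period $\log G_k$ varies by $o(1)$ as $t\to\infty$. So the population reaches the target after $O(\log t)$ periods, while $\varrho$ still vanishes, and thereafter stays within a factor $1\pm5\eta'$ of it. In the first period beyond the support of $\varrho$, ask all groups to die. For small $\eta'$ and large $t$ the resulting piece has the stated properties. There are $O(t)$ periods, each with $O(t)$ groups, so the probability is at least $a^{-1}e^{-Ct^2}$. \qed

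\end{document}
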